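\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Regret-optimal Estimation and Control\\ Beyond the Linear-Quadratic Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study causal policies which compete against a clairvoyant policy in two settings where the latter is nonlinear: estimation in systems with Lipschitz nonlinearities, and measurement-feedback control of linear systems with convex costs and hard input constraints. In each setting we prove that the best dimension-free regret guarantee, over all nonlinear and randomized causal policies, is exactly the value of a semidefinite program. The program has one matrix inequality for each way of cutting the horizon into a past and a future, and these inequalities are coupled by multipliers which vary monotonically with the cut. The optimal controller solves one convex-concave problem per timestep. For time-varying nonlinearities, iterated least squares yields a filter at every level above the optimum. As an application, we determine the exact exponential rate at which predictions reduce regret under input constraints. The rate is set by a positive-realness condition, and can be slower than both the open-loop and the LQR decay rates.
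\end{abstract}

\section{Introduction}

A controller must act before it has seen the disturbances which will determine whether its action was a good one. Goel and Hassibi \cite{gh} measure this handicap by \emph{regret}: the cost of the causal controller minus the cost of a clairvoyant controller which sees every disturbance in advance. For linear dynamics and quadratic costs, they find the smallest $\gamma$ such that the regret can be kept below $\gamma^2$ times the energy of the disturbance. They also solve the analogous problem for a filter which competes against a smoother.

Their solution factors an operator built from the clairvoyant policy, and so requires that policy to be linear. Linearity is lost as soon as an actuator saturates, a cost is not quadratic, or a sensor is nonlinear. For nonlinear systems, \cite{gh} proposes iterative linearization and evaluates it numerically. Dynamic programming applies in principle, but its state is in general a function, since it must record the cost of everything the clairvoyant policy could have done.

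In this paper we ask how closely a causal policy can approach a clairvoyant one when the problem is no longer linear-quadratic. We fix the linear part of the model, and seek the best guarantee which holds for every convex cost (or Lipschitz nonlinearity) and does not deteriorate with the dimension. This is the usual notion of optimality in first-order optimization. The policy is allowed to know the cost or nonlinearity and to use it in any way it likes. We show that this question has an exact and computable answer.

\subsection{Contributions of this paper}

We prove three theorems. The first concerns estimation in systems with Lipschitz nonlinearities, which may be time-invariant or time-varying. We show that the optimal regret is the value of a semidefinite program (Theorem \ref{thm:est}). The benchmark may itself be nonlinear, for example a constrained or $\ell_1$-penalized smoother. Dropping the benchmark gives the optimal level in nonlinear $H_\infty$ filtering.

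The second concerns control of linear time-varying systems with convex input costs, hard input constraints and smooth convex state costs, under any pattern of linear measurements. We characterize \emph{every} dimension-free guarantee of the form
\[
\text{cost}\;\le\;\rho\cdot\text{clairvoyant cost}\;+\;\text{a quadratic form in the disturbance},
\]
and give an explicit controller which attains it (Theorem \ref{thm:ctrl}). The theorem is exact in the standard situation of one fixed, known constraint set or cost function, and also when these change over time and are revealed online.

The third concerns stable time-invariant plants with $k$ predictions. We solve the semidefinite program to exponential order in $k$ (Theorem \ref{thm:pred}). A single known constraint set turns out to produce the same exponent as adversarial time-varying convex costs.

Our upper bounds hold for the given system. Our lower bounds use many parallel copies of it, coupled through the cost or nonlinearity. For one particular nonlinearity in one particular dimension, a smaller regret may therefore be possible.

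\subsection{Related work}

The linear-quadratic theory includes infinite-horizon regret \cite{sabag}, competitive ratio \cite{competitive} and predictions \cite{yu,liu}. Constraints were added in \cite{martin,didier}, which optimize over linear controllers for bounded disturbances. Finite-state systems are treated by dynamic programming in \cite{polatov}. For strongly convex costs, the optimal competitive ratio of a fully actuated integrator was found in \cite{robd}, and the algorithm was extended to longer memory in \cite{shi}. For general plants with well-conditioned costs, Lin et al.\ \cite{lin21} bound the regret and competitive ratio of predictive control with a sufficiently long window, and name constraints as an open question. Constraints are handled in \cite{lin22}, given suitable perturbation bounds. Observers of a prescribed form for Lipschitz systems have a long history (e.g.\ \cite{rajamani}). These works do not determine the optimal regret of a general plant over all causal policies in the settings we consider.

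We use several existing ideas. In the linear-quadratic case our inequalities decouple into a form of Arveson's distance formula \cite{arveson}. Substochastic and diagonally dominant multipliers for repeated nonlinearities come from stability analysis \cite{zf,chu}; the new feature here is a monotone family of them, indexed by the arrival of information. Exactness in large dimension through interpolation is the principle behind performance estimation \cite{drori,taylor}. Passing to a random adversary by minimax duality, and converting the resulting bound into a potential, are techniques from online learning \cite{abernethy,rakhlin}. Our filter descends from minimum-energy and indefinite-quadratic estimation \cite{mortensen,hsk}, and the exponential weights in Theorem \ref{thm:pred} are in the style of \cite{combes}.

\section{Preliminaries}

Time runs over $t=0,\dots,T-1$ and initial states are zero. Signals are measured in the Euclidean (Frobenius) norm and operators in the induced norm. The signs $\le,\ge$ between matrices are entrywise. A \emph{penalty} is a closed convex function $g$ with values in $[0,\infty]$ and $g(0)=0$. A \emph{constraint} is a penalty which takes only the values $0$ and $\infty$.

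\subsection{The estimation setting}

Consider the system
\begin{equation}\label{eq:nl}
x_{t+1}=A_tx_t+B_tw_t+E_t\phi_t(K_tx_t),\qquad y_t=C_tx_t+D_tw_t+F_t\phi_t(K_tx_t),
\end{equation}
where $\phi_t$ is known and $1$-Lipschitz with $\phi_t(0)=0$. Any system with Lipschitz dynamics, Lipschitz sensors and additive noise has this form after its noiseless trajectory is subtracted. A causal estimator forms an estimate $\hat s_t$ of $s_t=L_tx_t$ from $y_0,\dots,y_t$.

Collect $w$ and the outputs of the nonlinearities into a vector $\xi$. Every signal in (\ref{eq:nl}) is linear in $\xi$, and this is all we use. Formally, we are given linear maps $w(\xi),y_t(\xi),s_t(\xi)$ and finitely many \emph{blocks} $i$, each with linear maps $a_i(\xi),b_i(\xi)$. We call $\xi$ a \emph{trajectory} if
\[
b_i(\xi)=\phi_i(a_i(\xi))\quad\text{for all } i,
\]
where $\phi_i$ is $1$-Lipschitz and $\phi_i(0)=0$. The blocks are partitioned into \emph{types}, and blocks of the same type share the same function. Thus a time-invariant nonlinearity has one type, and a time-varying one has a type for each timestep.

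The noncausal benchmark $\hat s_{nc}$ may be any estimator described by equations of the same kind; we append its internal signals to $\xi$. This covers linear smoothers and finite recursions which evaluate $\phi_t$ at further points. It also covers a \emph{penalized smoother}, which minimizes $f(\hat w,y)+\sum_t g_t(\hat w_t)$, where $f$ is a quadratic form, positive definite in $\hat w$, and the $g_t$ are penalties. Indeed, with $\ell=-\nabla_{\hat w}f$, the optimality condition $\ell_t\in\partial g_t(\hat w_t)$ reads
\begin{equation}\label{eq:prox}
\hat w_t-\ell_t=\phi_t(\hat w_t+\ell_t),\qquad \phi_t=2\,\mathrm{prox}_{g_t}-I,
\end{equation}
and this $\phi_t$ is $1$-Lipschitz. In all these cases
\[
\Omega_\gamma(\xi)=\|\hat s_{nc}-s\|^2+\gamma^2\|w\|^2
\]
is a quadratic form in $\xi$. Our results hold with any quadratic form in place of the first term, and the zero form gives $H_\infty$ filtering.

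\subsection{The control setting}

Consider the plant $x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t$ with cost
\begin{equation}\label{eq:cost}
\sum_t\left(x_t^\top Q_tx_t+u_t^\top R_tu_t+g_t(u_t)+h_t(x_t)\right),
\end{equation}
where $Q_t\succeq0$, $R_t\succ0$, $g_t$ is a penalty, and $h_t$ is a penalty with $L$-Lipschitz gradient. The controller receives linear measurements. After subtracting the known effect of its own actions, it sees a linear function $y_t(w)$ at time $t$. Full information, measurement feedback, predictions and delay are all choices of $y_t$.

We again use a more general form. The cost is
\[
J(u,z,w)=q(u,z,w)+\sum_i g_i(z_i),
\]
where $q$ is a positive semidefinite quadratic form and $q(u,z,0)>0$ for $(u,z)\ne0$. The variable $u_t$ now denotes the unpenalized decisions made at time $t$. The \emph{block} $z_i$ is chosen at a given time $t_i$. Blocks are partitioned into types which share a function, and each type is declared to carry either an arbitrary penalty or an arbitrary constraint. The function $g_i$ is revealed at a given time $\tau_i\le t_i$, common to its type; $\tau_i=0$ means that it is known in advance. At time $t$ a causal controller knows $y_0,\dots,y_t$ and the functions with $\tau_i\le t$. The clairvoyant cost is $\OPT=\min_{u,z}J(u,z,w)$.

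To put (\ref{eq:cost}) in this form, make each penalized input a block. By \cite{moreau}, the allowed functions $h_t$ are exactly those of the form $h(x)=\min_z\{\frac L2\|x-z\|^2+g(z)\}$ with $g$ a penalty. Make each such $z$ a block, chosen in an extra final timestep in which all of $w$ is observed. This changes neither the causal nor the clairvoyant problem.

\subsection{Dimension-free regret}

The \emph{$d$-fold system} is obtained by replacing every scalar signal with a row vector in $\R^d$. Linear maps act on each column, and quadratic forms are summed over columns. The functions $\phi_i$ and $g_i$ act on entire blocks, so they may couple the $d$ copies. The original system is the case $d=1$. In the estimation setting we assume that $\|\xi\|\le C_0\|w\|$ on trajectories, with $C_0$ independent of $d$ and $\phi$. This holds in all the examples above.

\begin{problem}[Regret-optimal estimation]\label{pr:est}
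Call $\gamma$ achievable if, for every $d$ and all nonlinearities $\phi_i$, some causal estimator satisfies $\|\hat s-s\|^2\le\Omega_\gamma(\xi)$ on every trajectory. Find the infimum $\gamma_{opt}$ of the achievable levels.
\end{problem}

\begin{problem}[Regret-optimal control]\label{pr:ctrl}
Let $\rho\ge1$ and let $\Gamma$ be a quadratic form. Call $(\rho,\Gamma)$ achievable if, for every $d$, some causal controller satisfies
\begin{equation}\label{eq:guar}
J\le\rho\,\OPT+\Gamma(w)
\end{equation}
for all $w$ and all functions $g_i$ of the declared kinds. Find all achievable pairs.
\end{problem}

Regret as defined in \cite{gh} corresponds to $\rho=1$ and $\Gamma(w)=\gamma^2\|w\|^2$, and competitive ratio to $\Gamma=0$. A randomized policy must meet its guarantee in expectation on each fixed instance.

For a \emph{cut} $r\in\{0,\dots,T\}$, we write
\[
W_r=\bigcap_{t<r}\ker y_t
\]
for the subspace which is invisible before time $r$. It consists of vectors $\xi$ in estimation and of vectors $w$ in control, and $W_0$ is the whole space.

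\section{Regret-optimal estimation}

To motivate the result, suppose that the trajectory is random, and split it into martingale increments according to the time at which they are observed. The increment arriving at time $r$ lies in $W_r$, and the best filter misses exactly its contribution to $s_0,\dots,s_{r-1}$. This suggests one inequality for each cut. The increments are not themselves trajectories. They are constrained only jointly, by the Lipschitz inequalities between trajectories which share their first few observations, and this couples the cuts.

For blocks $i,j$ of the same type, and a matrix $\Pi$ supported on such pairs, define
\[
[\xi]_{ij}=\langle a_i(\xi),a_j(\xi)\rangle-\langle b_i(\xi),b_j(\xi)\rangle,\qquad \Pi[\xi]=\sum_{i,j}\Pi_{ij}[\xi]_{ij}.
\]
We call symmetric matrices $\Pi_0,\dots,\Pi_T$ with this support \emph{estimation multipliers} if
\[
\Pi_0\le\Pi_1\le\dots\le\Pi_T,\qquad \Pi_0\mathbf 1\ge0,\qquad \Pi_{T,ij}\le0\ \text{ for } i\ne j.
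\]

\begin{theorem}\label{thm:est}
Level $\gamma$ is achievable if there are estimation multipliers such that
\begin{equation}\label{eq:lmi-est}
H_r(\xi):=\Omega_\gamma(\xi)-\sum_{t<r}\|s_t(\xi)\|^2-\Pi_r[\xi]>0\qquad\text{for all } 0\ne\xi\in W_r,\quad r=0,\dots,T.
\end{equation}
If there are none, then no level below $\gamma$ is achievable, even with randomization. Hence $\gamma_{opt}^2$ is the value of a semidefinite program.

Suppose (\ref{eq:lmi-est}) holds and each $\Pi_{t+1}-\Pi_t$ is diagonal, with entries $\delta_{t,i}$; the latter is automatic when every type has one block. Then the following filter achieves level $\gamma$. Initialize $V_0=H_0$. At time $t$, let $\mathcal X_t$ be the affine space of all $\xi$ which match the observations $y_0,\dots,y_t$, and solve
\begin{equation}\label{eq:filter}
\hat\xi=\argmin_{\xi\in\mathcal X_t}\Big\{V_t(\xi)+\sum_i\delta_{t,i}\|b_i(\xi)-\phi_i(\hat a_i)\|^2\Big\},\qquad \hat a_i=a_i(\hat\xi).
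\end{equation}
Output $\hat s_t=s_t(\hat\xi)$ and update
\[
V_{t+1}(\xi)=V_t(\xi)-\|s_t(\xi)-\hat s_t\|^2+\sum_i\delta_{t,i}\left(\|b_i(\xi)-\phi_i(\hat a_i)\|^2-\|a_i(\xi)-\hat a_i\|^2\right).
\]
The right-hand side of (\ref{eq:filter}) is a contraction as a function of $\hat\xi$.
\end{theorem}

The proof is in Section \ref{sec:pf-est}. Each $V_t$ is quadratic, so the filter needs only least squares and evaluations of $\phi_i$. When the increments are not diagonal, our proof shows that a filter exists but does not give an efficient one. The proof also shows that the lower bound survives when one-block types are restricted to the form (\ref{eq:prox}). The theorem is therefore exact for regret against penalized smoothers with time-varying penalties.

\section{Regret-optimal control}

Suppose again that the instance is random, and let $\zeta$ be the clairvoyant choice of $z$. At time $t$, the conditional expectations of $\zeta_j$ at all times from $\tau_j$ to $t$ are available and feasible, and so is $0$. The controller can play any convex combination of these points, over all blocks $j$ of the relevant type. Such a combination multiplies the increment of $\zeta$ arriving at time $r$ by a nonnegative matrix $\Theta_r$ which decreases with $r$. We show that nothing better is possible in the worst case, and that a deterministic controller can do as well without knowing any distribution.

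We call matrices $\Theta_0,\dots,\Theta_T$, supported on pairs of blocks of the same type, \emph{control multipliers} if
\begin{enumerate}
\item[(M1)] $\Theta_0\ge\Theta_1\ge\dots\ge\Theta_T=0$ and $\Theta_0\mathbf 1\le\mathbf 1$;
\item[(M2)] row $i$ of $\Theta_r$ equals row $i$ of $\Theta_0$ if $r\le\tau_i$, and is zero if $r>t_i$;
\item[(M3)] column $j$ of $\Theta_0$ sums to at most $\rho$, unless the type of $j$ is declared a constraint.
\end{enumerate}
We write $(\Theta\zeta)_i=\sum_j\Theta_{ij}\zeta_j$ and define
\[
\alpha_{r,i}=1-\sum_j\Theta_{r,ij},\qquad \beta_{r,j}=\sum_i\Theta_{r,ij},\qquad q_r(z,w)=\min\{q(u,z,w): u_t=0\text{ for }t<r\}.
\]
For $\alpha>0$ let $g^\alpha(c)=\alpha g(c/\alpha)$, and let $g^0$ be the constraint $c=0$. The controller maintains a vector $c$, representing the part of $z$ to which it has committed, and evaluates it using
\begin{align*}
\mathcal L_r(u_{<r},c;\zeta,w)={}&\min_{u_{\ge r}}q(u,c+\Theta_r\zeta,w)-\rho\,q_0(\zeta,w)-\Gamma(w)\\
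&+\sum_{i:\tau_i<r}\left(g_i^{\alpha_{r,i}}(c_i)-(\rho-\beta_{r,i})\,g_i(\zeta_i)\right).
\end{align*}
Let $\mathcal Y_r$ be the set of pairs $(\zeta,w)$ such that $w$ matches the observations before time $r$, and $g_i(\zeta_i)<\infty$ whenever $\tau_i<r$.

\begin{theorem}\label{thm:ctrl}
The pair $(\rho,\Gamma)$ is achievable, with or without randomization, if and only if there are control multipliers such that
\begin{equation}\label{eq:lmi-ctrl}
q_r(\Theta_r\zeta,w)\le\rho\,q_0(\zeta,w)+\Gamma(w)\qquad\text{for all }\zeta,\ \text{all } w\in W_r,\quad r=0,\dots,T.
\end{equation}
In that case the following deterministic controller satisfies (\ref{eq:guar}). Initialize $c=0$. At time $t$, choose $u_t$ and update the blocks $c_i$ with $\tau_i\le t\le t_i$ so as to minimize
\begin{equation}\label{eq:saddle}
\sup_{(\zeta,w)\in\mathcal Y_{t+1}}\mathcal L_{t+1}(u_{\le t},c;\zeta,w),
\end{equation}
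and play $z_i=c_i$ for the blocks with $t_i=t$. This problem is convex-concave and its minimum is attained.
\end{theorem}

The proof is in Section \ref{sec:pf-ctrl}. Since $q_r$ is the squared norm of a fixed linear map, a Schur complement turns (\ref{eq:lmi-ctrl}) into a matrix inequality which is jointly linear in $(\Theta,\rho,\Gamma)$. The optimal regret, the optimal competitive ratio and the whole tradeoff between them are therefore given by semidefinite programs of size polynomial in $T$ and the dimensions of the plant. The multipliers are computed offline and do not depend on $d$ or on the $g_i$. When there are no blocks, the regret condition becomes $q_r(w)-q_0(w)\le\gamma^2\|w\|^2$ on $W_r$, which describes the optimal level in the problem of \cite{gh}.

\section{Integrating predictions and constraints}\label{sec:pred}

We now use Theorem \ref{thm:ctrl} to find how much predictions help a constrained controller. Consider the plant $x_{t+1}=Ax_t+Bu_t+w_t$ with cost
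\[
\sum_{t=0}^{\infty}x_t^\top Qx_t+\sum_{t=0}^{T-1}\left(\|u_t\|^2+g_t(u_t)\right),
\]
where $u_t=0$ and $w_t=0$ for $t\ge T$, so that the tail is the usual Lyapunov terminal cost. We assume that the spectral radius $\sr(A)$ is less than one, $(A,B)$ is controllable, $B$ has full column rank, and $Q\succ0$. At time $t$ the controller knows $w_0,\dots,w_{t+k}$.

Let $\gamma_k$ be the smallest $\gamma$ such that regret $\gamma^2\|w\|^2$ is achievable for every $T$ when all the $g_t$ equal one constraint, known in advance. Define $\bar\gamma_k$ in the same way when $g_t$ is an arbitrary penalty revealed at time $\max(t-k,0)$. Clearly $\gamma_k\le\bar\gamma_k$. Define the Popov function and its radius of positivity by
\[
M(z)=I+B^\top(z^{-1}I-A^\top)^{-1}Q(zI-A)^{-1}B,
\]
\[
\lambda_*=\sup\left\{\lambda\in[1,1/\sr(A)):\ M(z)+M(z)^*\succ0\text{ for all complex } z \text{ with } |z|=\lambda\right\}.
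\]
Since $M\succeq I$ on the unit circle, $\lambda_*\in(1,\infty]$.

\begin{theorem}\label{thm:pred}
We have $\displaystyle\lim_{k\to\infty}\gamma_k^{1/k}=\lim_{k\to\infty}\bar\gamma_k^{1/k}=1/\lambda_*$.
\end{theorem}

The proof is in Section \ref{sec:pf-pred}. The theorem requires no bound on the size of the disturbances and no regularity of the active constraints.

\section{Examples}

Our first example shows that the coupling between cuts cannot be dropped. Let $T=2$, $b=\phi(w)$, $y_0=0$, $y_1=b$, $s_0=b$, $s_1=w$ and $\Omega_\gamma=\gamma^2w^2$. The cuts $r=1,2$ in (\ref{eq:lmi-est}) require $1<\Pi_1<\gamma^2$ and $\Pi_2<\gamma^2-1$. Taken separately, they allow every $\gamma^2>1$, and indeed level $1$ is attainable for every linear contraction $\phi$. Monotonicity gives $\gamma_{opt}^2=2$. This value is already forced in dimension one by $\phi(w)=|w|$.

Our second example shows the role of off-diagonal multipliers. Let $q=(z_0+z_1-w)^2+\epsilon(z_0^2+z_1^2)$, where $z_t$ is chosen at time $t$ and $w$ is observed at time $1$. Without constraints, $\gamma^2=\epsilon/2$ suffices. If the two inputs have different constraint sets, the multipliers are diagonal, and testing the cut $r=1$ at $\zeta=(1,0)$, $w=1$ gives $\gamma^2\ge1-\epsilon$. If they share one set, then
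\[
\Theta_0=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad \Theta_1=\frac12\begin{bmatrix}0&0\\1&1\end{bmatrix}
\]
satisfy (\ref{eq:lmi-ctrl}) with $\gamma^2=1/3$. As $\epsilon\to0$, this is tight for scalar saturation $|z_t|\le1$: the controller must play $z_0=0$ in case $w=0$, and then has regret at least $3-\epsilon$ at $w=3$.

Finally, in Theorem \ref{thm:pred} let $A$ be the $3\times3$ lower shift matrix, $B=(1,0,0)^\top$, and $Q=I+4vv^\top$ with $v=(1,2,1)^\top$. Then $M(z)=4+4(z+2+z^{-1})^2$. With $p=(\lambda+1/\lambda)^2$, the minimum of $\mathrm{Re}\,M$ on $|z|=\lambda$ is $4(p-3)(6-p)/(p-2)$. Hence $1/\lambda_*=(\sqrt6-\sqrt2)/2\approx0.518$. The open-loop spectral radius is $0$, and the LQR spectral radius, read from the zeros of $M$, is approximately $0.481$. The constrained rate is slower than both.

\section{Conclusion}

The linear-quadratic theory of regret reduces to a separate condition for each division of time into past and future. We have shown that Lipschitz nonlinearities in estimation, and convex costs and constraints in control, change this picture only by adding a monotone sequence of multipliers. The resulting semidefinite programs give the exact dimension-free regret of the best causal policy.

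Several questions remain. Our control theorem assumes linear dynamics, and we do not know an exact counterpart when the control passes through a nonlinearity. Our policies solve problems over the entire horizon, so it would be useful to know when a recursion of fixed order suffices. Finally, our proofs use the fact that information is nested in time, and decentralized control will require a different argument.

\section{Appendix}

\subsection{Two tools}\label{sec:tools}

We use the following form of the minimax theorem \cite{fan}.

\begin{lemma}\label{lem:minimax}
Let $Y$ be convex and $f:\R^n\times Y\to(-\infty,\infty]$. Suppose each $f(\cdot,y)$ is closed and convex with the same domain $X$, each $f(x,\cdot)$ with $x\in X$ is concave, and some $f(\cdot,y_0)$ has compact sublevel sets. If $\inf_xf(x,y)\le0$ for every $y$, then $\sup_yf(x,y)\le0$ for some $x$.
\end{lemma}

\begin{proof}
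Fix $y_1,\dots,y_m$ and $\epsilon>0$. If no $x$ has $\max_lf(x,y_l)\le\epsilon$, then the convex set $\{v\in\R^m:\exists x\in X,\ v_l\ge f(x,y_l)\ \forall l\}$ is disjoint from $(-\infty,\epsilon)^m$. Separation gives a probability vector $\pi$ with $\sum_l\pi_lf(x,y_l)\ge\epsilon$ on $X$. By concavity $\inf_xf(x,\sum_l\pi_ly_l)\ge\epsilon$, a contradiction. So the closed sets $\{f(\cdot,y)\le\epsilon\}$, for $y\in Y$ and $\epsilon>0$, have the finite intersection property, and one of them is compact.
\end{proof}

Both lower bounds use the following \emph{tree construction}. Let $\xi^0,\dots,\xi^T$ be matrices of equal size with $\kappa$ columns, and let $\omega=(\omega_0,\dots,\omega_T)$ be uniform on $\{1,\dots,N\}^{T+1}$. Reserve a separate group of $\kappa$ columns for every possible prefix $\omega_{\le r}=(\omega_0,\dots,\omega_r)$, and let $d$ be the total number of columns. For a signal $X$ of the $d$-fold system, write $X\{\nu\}$ for its columns in the group of the prefix $\nu$. Define $\xi(\omega)$ by
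\[
\xi(\omega)\{\omega_{\le r}\}=\xi^r\quad(r=0,\dots,T),
\]
with all other groups zero. Any quadratic form evaluated at $\xi(\omega)$ is the sum of its values at $\xi^0,\dots,\xi^T$. If $y_t(\xi^r)=0$ whenever $t<r$, then $y_t(\xi(\omega))$ depends only on $\omega_{\le t}$.

\subsection{Proof of Theorem \ref{thm:est}}\label{sec:pf-est}

Throughout, $i,j$ range over pairs of blocks of the same type. Estimation multipliers are exactly the sequences
\[
\Pi_r=\diag\Big(\mu+\sum_{l=0}^T\Lambda_l\mathbf 1\Big)-\sum_{l=r}^T\Lambda_l
\]
with $\mu\ge0$ and symmetric $\Lambda_l\ge0$. To obtain this form, take $\mu=\Pi_0\mathbf 1$, $\Lambda_l=\Pi_{l+1}-\Pi_l$ for $l<T$, and let $-\Lambda_T$ be the off-diagonal part of $\Pi_T$. Given possibly random $\xi^0,\dots,\xi^T$, put $G^r_{ij}=\sum_{l\le r}\E[\xi^l]_{ij}$. Exchanging sums gives
\begin{equation}\label{eq:abel}
\sum_r\E\,\Pi_r[\xi^r]=\sum_i\mu_iG^T_{ii}+\frac12\sum_{r,i,j}\Lambda_{r,ij}\left(G^T_{ii}+G^T_{jj}-2G^r_{ij}\right).
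\end{equation}
The left-hand side is therefore nonnegative for all multipliers if and only if
\begin{equation}\label{eq:gram}
G^T_{ii}\ge0\quad\text{and}\quad G^T_{ii}+G^T_{jj}-2G^r_{ij}\ge0\qquad\text{for all } i,j,r.
\end{equation}

\paragraph{Sufficiency.} Assume (\ref{eq:lmi-est}); summing over columns, it holds in every $d$-fold system. Fix $d$ and the $\phi_i$, and let $\xi$ be a random trajectory with finite support. Let $\mathcal F_t$ be generated by $y_0,\dots,y_t$ for $t<T$, and let $\mathcal F_T$ be generated by $\xi$. Put $m^r=\E(\xi\mid\mathcal F_r)$, $m^{-1}=0$ and $\xi^r=m^r-m^{r-1}$. Then $\xi^r\in W_r$, and distinct increments are orthogonal in expectation under every bilinear form.

Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal F_r$. Since $\phi_i=\phi_j$ is $1$-Lipschitz,
\[
0\le\E\left(\|a_i(\xi)-a_j(\xi')\|^2-\|b_i(\xi)-b_j(\xi')\|^2\right)=G^T_{ii}+G^T_{jj}-2G^r_{ij}.
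\]
Likewise $\phi_i(0)=0$ gives $G^T_{ii}\ge0$, so (\ref{eq:gram}) holds. The causal estimate $\hat s_t=s_t(m^t)$ therefore satisfies
\[
\E\|\hat s-s\|^2=\sum_r\sum_{t<r}\E\|s_t(\xi^r)\|^2\le\sum_r\E\left(\Omega_\gamma(\xi^r)-\Pi_r[\xi^r]\right)\le\E\,\Omega_\gamma(\xi).
\]

Now fix a finite set $S$ of trajectories. The causal estimators on $S$ form a finite-dimensional space. Apply Lemma \ref{lem:minimax} to $\E(\|\hat s-s\|^2-\Omega_\gamma)$, with $Y$ the distributions on $S$ and $y_0$ the uniform one. We obtain an estimator which meets the guarantee at every point of $S$.

To pass to all trajectories, choose for each possible history $h=(y_0,\dots,y_t)$ a trajectory $\xi_h$ producing it. Let $\mathcal B_h$ be the closed ball with center $s_t(\xi_h)$ and squared radius $\Omega_\gamma(\xi_h)$, which is nonnegative by the case $S=\{\xi_h\}$. Points of the compact product $\prod_h\mathcal B_h$ are causal estimators, and each trajectory imposes a closed condition on them. Any finitely many of these conditions can be met, by applying the previous paragraph after adding $\xi_h$ for each history involved. By compactness they can all be met.

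\paragraph{Necessity.} Suppose (\ref{eq:lmi-est}) is infeasible. The tuples $(H_r|_{W_r})_r$ then form a convex set which misses the open cone of positive definite tuples. Separation gives $X_r\succeq0$, with range in $W_r$ and $\sum_r\tr X_r=1$, such that $\sum_r\langle X_r,H_r\rangle\le0$ for all multipliers. Factor $X_r=\xi^r(\xi^r)^\top$ with $\xi^r$ square. Taking $\Pi=0$ gives
\begin{equation}\label{eq:bad}
\sum_r\Omega_\gamma(\xi^r)\le\sum_r\sum_{t<r}\|s_t(\xi^r)\|^2.
\end{equation}
The multipliers form a cone, so scaling them shows that (\ref{eq:abel}) is always nonnegative. Hence (\ref{eq:gram}) holds.

Apply the tree construction. Suppose the longest common prefix of $\omega$ and $\omega'$ is $\omega_{\le r}$, where $r=-1$ is allowed and $G^{-1}=0$. Then
\[
\|a_i(\xi(\omega))-a_j(\xi(\omega'))\|^2-\|b_i(\xi(\omega))-b_j(\xi(\omega'))\|^2=G^T_{ii}+G^T_{jj}-2G^r_{ij}\ge0,
\]
and $[\xi(\omega)]_{ii}=G^T_{ii}\ge0$. So for each type, the assignments $a_i(\xi(\omega))\mapsto b_i(\xi(\omega))$ and $0\mapsto0$ define a $1$-Lipschitz map on a finite set. Kirszbraun's theorem \cite{kirszbraun} states that a $1$-Lipschitz map from a subset of one Euclidean space into another has a $1$-Lipschitz extension to the whole space. With these extensions as the nonlinearities, every $\xi(\omega)$ is a trajectory.

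A causal estimate $\hat s_t$ depends only on $\omega_{\le t}$ and internal randomness. Its mean squared error is at least the variance of $s_t$ given $\omega_{\le t}$, which is at least $(1-1/N)\sum_{r>t}\|s_t(\xi^r)\|^2$. By (\ref{eq:bad}),
\[
\E\|\hat s-s\|^2\ge\E\,\Omega_\gamma(\xi(\omega))-O(1/N).
\]
Since $\|\xi(\omega)\|=1$, we have $\|w\|\ge1/C_0$. Any level $\gamma'<\gamma$ is therefore violated when $N$ is large.

For a type consisting of one block $i$ of the form (\ref{eq:prox}), let $\hat w(\omega)$ and $\ell(\omega)$ be the values of $(a_i+b_i)/2$ and $(a_i-b_i)/2$ at $\xi(\omega)$. Then
\[
4\langle\ell(\omega),\hat w(\omega)-\hat w(\omega')\rangle=G^T_{ii}-G^r_{ii}\ge0,\qquad 4\langle\ell(\omega),\hat w(\omega)\rangle=G^T_{ii}\ge0.
\]
Thus $\ell(\omega)$ is normal at $\hat w(\omega)$ to the convex hull of $0$ and all the $\hat w(\omega')$. We may take $\phi_i=2\,\mathrm{prox}_g-I$, where $g$ is the constraint defined by this hull.

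\paragraph{The filter.} By induction, the quadratic part of $V_t$ is $H_t$. The space $\mathcal X_t$ is a translate of $W_{t+1}\subseteq W_t$, on which both $H_t$ and $H_{t+1}$ are positive definite. On $W_{t+1}$ define the norm $\|\Delta\|_*^2=H_t(\Delta)+\sum_i\delta_{t,i}\|b_i(\Delta)\|^2$. Suppose two values of $\hat\xi$ differ by $\Delta$, and the corresponding minimizers in (\ref{eq:filter}) differ by $\Delta'$. Subtracting the optimality conditions and using the Lipschitz property,
\[
\|\Delta'\|_*^2\le\sum_i\delta_{t,i}\|b_i(\Delta')\|\,\|a_i(\Delta)\|\le\|\Delta'\|_*\Big(\sum_i\delta_{t,i}\|a_i(\Delta)\|^2\Big)^{1/2}.
\]
The last sum is at most $\|\Delta\|_*^2-H_{t+1}(\Delta)$, so the map is a contraction.

The squares subtracted in $V_{t+1}$ vanish to second order at the fixed point $\hat\xi$. Hence $\hat\xi$ is a stationary point of $V_{t+1}$ on $\mathcal X_t$, and by convexity a minimizer. It follows that
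\[
\min_{\mathcal X_t}V_{t+1}=V_{t+1}(\hat\xi)\ge V_t(\hat\xi)\ge\min_{\mathcal X_{t-1}}V_t,
\]
where $\mathcal X_{-1}$ is the whole space. Since $V_0\ge0$, the true trajectory satisfies $V_T(\xi)\ge0$. On this trajectory each term multiplied by $\delta_{t,i}$ is nonpositive. Also $\Pi_0[\xi]\ge0$, by (\ref{eq:abel}) with $\xi^0=\xi$ and all other increments zero. Therefore $0\le V_T(\xi)\le\Omega_\gamma(\xi)-\|\hat s-s\|^2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:ctrl}}\label{sec:pf-ctrl}

\paragraph{Sufficiency.} Assume (\ref{eq:lmi-ctrl}), which again extends to every $d$. We first check the hypotheses of Lemma \ref{lem:minimax}. The set $\mathcal Y_r$ is nonempty and convex, and on it $w$ varies in a translate of $W_r$. The first line of $\mathcal L_r$ is a quadratic function of $(\zeta,w)$ with quadratic part $q_r(\Theta_r\zeta,w)-\rho q_0(\zeta,w)-\Gamma(w)$, so it is concave on $\mathcal Y_r$ by (\ref{eq:lmi-ctrl}). Each term $(\rho-\beta_{r,i})g_i(\zeta_i)$ is convex and nonnegative on the domain of $g_i$, by (M3) for penalties and because it vanishes for constraints. So $\mathcal L_r$ is concave on $\mathcal Y_r$.

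As a function of $(u_{<r},c)$, $\mathcal L_r$ is a quadratic with positive definite Hessian plus nonnegative closed convex functions. It thus has compact sublevel sets, and its domain does not depend on $(\zeta,w)$. The supremum (\ref{eq:saddle}) also has compact sublevel sets, so its minimum is attained.

Let $\Phi_r=\sup_{\mathcal Y_r}\mathcal L_r$, evaluated at the controller's variables just before time $r$. We show by induction that $\Phi_r\le0$. For $r=0$ this is (\ref{eq:lmi-ctrl}). Suppose $\Phi_t\le0$, and fix $(\zeta,w)\in\mathcal Y_{t+1}\subseteq\mathcal Y_t$. Put
\[
D=\Theta_t-\Theta_{t+1}\ge0,\qquad c'=c+D\zeta.
\]
By (M2), row $i$ of $D$ vanishes unless $\tau_i\le t\le t_i$, so $c'$ is a permitted update. We have $c'+\Theta_{t+1}\zeta=c+\Theta_t\zeta$. Taking $u_t$ from the minimizer in $\mathcal L_t$ therefore makes the first lines of $\mathcal L_{t+1}$ and $\mathcal L_t$ equal. Next, $\alpha_{t+1,i}=\alpha_{t,i}+\sum_jD_{ij}$, and $g_j=g_i$ whenever $D_{ij}>0$. For $\tau_i\le t$, convexity gives
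\[
g_i^{\alpha_{t+1,i}}(c_i')\le g_i^{\alpha_{t,i}}(c_i)+\sum_jD_{ij}\,g_j(\zeta_j).
\]
If $\tau_i=t$, then $c_i=0$ and the first term on the right is zero. Summing over $i$ and using $\sum_iD_{ij}=\beta_{t,j}-\beta_{t+1,j}$, we obtain
\[
\mathcal L_{t+1}(u_{\le t},c';\zeta,w)\le\mathcal L_t(u_{<t},c;\zeta,w)-\sum_{j:\tau_j=t}(\rho-\beta_{t,j})g_j(\zeta_j)\le0.
\]
So every $(\zeta,w)$ admits a response with value at most zero. By Lemma \ref{lem:minimax}, one response works for all of them, and $\Phi_{t+1}\le0$.

At the end we have $\Theta_T=0$ and $c=z$, so that
\[
\mathcal L_T=J(u,z,w)-\rho\Big(q_0(\zeta,w)+\sum_ig_i(\zeta_i)\Big)-\Gamma(w).
\]
Taking the true $w$ and the clairvoyant $\zeta$ gives (\ref{eq:guar}).

\paragraph{Necessity.} Suppose that no control multipliers satisfy (\ref{eq:lmi-ctrl}). Let $\mathcal T$ be the compact polytope defined by (M1) and (M2). Let $S_r(\Theta)$ be the left-hand side of (\ref{eq:lmi-ctrl}) minus the right, as a quadratic form on the pairs $(\zeta,w)$ with $w\in W_r$. Consider
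\[
\sum_r\langle X_r,S_r(\Theta)\rangle+\sum_jv_j(\beta_{0,j}-\rho),
\]
where $X_r\succeq0$, $v\ge0$, $v_j=0$ on constraint types, and $\sum_r\tr X_r+\sum_jv_j=1$. This function is continuous, convex in $\Theta$ and linear in $(X,v)$. For every $\Theta\in\mathcal T$ its maximum is positive, because either (\ref{eq:lmi-ctrl}) or (M3) fails. By compactness and the minimax theorem, a single $(X,v)$ makes it at least some $\delta>0$ on all of $\mathcal T$. Factoring $X_r$, we obtain matrices $(\zeta^r,w^r)$, with the columns of $w^r$ in $W_r$, such that
\begin{equation}\label{eq:dual}
\sum_rq_r(\Theta_r\zeta^r,w^r)+\sum_jv_j\beta_{0,j}\ge U+\delta\qquad\text{for all }\Theta\in\mathcal T,
\end{equation}
where
\[
U=\rho\Big(\sum_rq_0(\zeta^r,w^r)+\sum_jv_j\Big)+\sum_r\Gamma(w^r).
\]

Apply the tree construction to get $(\zeta(\omega),w(\omega))$. The disturbance is $w(\omega)$. A type revealed at time $\tau$ is given the function
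\begin{equation}\label{eq:hull}
g(z)=\min\Big\{\sum_{j,\omega'}\pi_{j,\omega'}v_j\ :\ z=\sum_{j,\omega'}\pi_{j,\omega'}\zeta_j(\omega'),\quad\pi\ge0,\quad\sum_{j,\omega'}\pi_{j,\omega'}\le1\Big\},
\end{equation}
where $j$ ranges over the type, $\omega'$ ranges over sequences with $\omega'_{\le\tau}=\omega_{\le\tau}$, and $\min\emptyset=\infty$. This is a polyhedral penalty, and a constraint when required. It depends only on $\omega_{\le\tau}$, and $g(\zeta_j(\omega))\le v_j$. Hence $\rho\,\OPT+\Gamma(w)\le U$ for every $\omega$.

Suppose a controller meets the guarantee, so that $\E J\le U$. Since $\|w(\omega)\|\le1$ and $q$ is positive definite in $(u,z)$, $\E\|u\|^2$ is bounded independently of $N$. The decisions at time $t$ depend only on $\omega_{\le t}$ and internal randomness. Let $\pi^i$ be the minimizer of least norm in (\ref{eq:hull}) at the point $z_i$ played by the controller, and define
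\[
\tilde\Theta_{r,ij}=\E\sum_{\omega':\,\omega'_{\le r}=\omega_{\le r}}\pi^i_{j,\omega'}.
\]
These matrices are nonnegative and nonincreasing in $r$, their row sums are at most one, and row $i$ is constant for $r\le\tau_i$. If $r>t_i$, then $\omega_r$ is independent of $\pi^i$, so row $i$ sums to at most $1/N$. Setting these rows to zero gives a point $\Theta\in\mathcal T$ with $\Theta_0=\tilde\Theta_0$. By construction,
\[
\E\,z\{\omega_{\le r}\}=\tilde\Theta_r\zeta^r,\qquad \E\sum_ig_i(z_i)=\sum_jv_j\beta_{0,j}.
\]
Let $\bar u^r=\E\,u\{\omega_{\le r}\}$. For $t<r$, averaging over $\omega_r$ gives $\|\bar u^r_t\|^2\le\E\|u_t\|^2/N$. Discarding the columns off the path $\omega$ and applying Jensen's inequality,
\[
\E\,q(u,z,w)\ge\sum_rq(\bar u^r,\tilde\Theta_r\zeta^r,w^r)\ge\sum_rq_r(\Theta_r\zeta^r,w^r)-O(N^{-1/2}).
\]
By (\ref{eq:dual}), $\E J\ge U+\delta-O(N^{-1/2})$. This contradicts $\E J\le U$ when $N$ is large. \hfill$\blacksquare$

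\subsection{Proof of Theorem \ref{thm:pred}}\label{sec:pf-pred}

Constants $C$ may depend on the plant and on $\lambda$, but not on $k$ or $T$. Every input is a block, so $q_r=q$. Let $P_0=\sum_{l\ge0}(A^\top)^lQA^l$, and put $P_l=P_0A^l$ and $P_{-l}=P_l^\top$ for $l>0$. Let $\mathcal P$ be the block Toeplitz operator with entries $P_{t-t'}$. Then
\[
q(\zeta,w)=\langle\zeta,\mathcal M\zeta\rangle+2\langle\zeta,\mathcal Nw\rangle+\langle w,\mathcal Pw\rangle,\qquad \mathcal M=I+B^\top\mathcal PB,\quad\mathcal N=B^\top\mathcal P.
\]
Write $M_l,N_l$ for the blocks of $\mathcal M,\mathcal N$, so that $M(z)=\sum_lM_lz^{-l}$. Their norms are summable against $\lambda^{|l|}$ when $1\le\lambda<1/\sr(A)$.

For a diagonal multiplier $\theta$ with entries in $[0,1]$, put $\psi_t=(1-\theta_t)/(1+\theta_t)$, $\Psi=\diag(\psi)$ and $v=(I+\theta)\zeta$. Since $\zeta-\theta\zeta=\Psi v$,
\begin{equation}\label{eq:cayley}
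q(\zeta,w)-q(\theta\zeta,w)=\langle v,\Psi\mathcal Mv\rangle+2\langle v,\Psi\mathcal Nw\rangle.
\end{equation}
For finitely supported $v$, the substitution $v_t=\lambda^te_t$ gives
\begin{equation}\label{eq:symbol}
\sum_t\lambda^{-2t}\langle v_t,(\mathcal Mv)_t\rangle=\sum_{t,t'}\langle e_t,\lambda^{-(t-t')}M_{t-t'}e_{t'}\rangle.
\end{equation}
This is the Toeplitz form whose symbol is $M$ on the circle $|z|=\lambda$.

\paragraph{Upper bound.} Take $\lambda>1$ in the set defining $\lambda_*$, and $\epsilon\in(0,1]$ with $M+M^*\succeq2\epsilon I$ on $|z|=\lambda$. Let $\mathcal C$ be the set of positive sequences $(\psi_t)_{t\in\mathbb Z}$ such that $\langle v,\Psi\mathcal Mv\rangle\ge\epsilon\langle v,\Psi v\rangle$ for all finitely supported $v$. It contains the constants, and it contains $\lambda^{-2t}$ by (\ref{eq:symbol}). It is closed under sums and positive multiples. It is also closed under reciprocals, by substituting $\Psi^{-1}v$ for $v$ and using the symmetry of $\mathcal M$. Hence, for each integer $m\ge1$, it contains the decreasing sequence
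\[
\psi^\circ_t=\left(1+\lambda^{2(t-m)}\right)^{-1}+\lambda^{-2(k-2m)}.
\]
Let $\psi'$ agree with $\psi^\circ$ on $[-1,k]$ and be constant on $t\le-1$ and on $t\ge k$. Then $|\psi'_t-\psi^\circ_t|\le\lambda^{-2m}\psi^\circ_t$. Since $\psi^\circ_t/\psi^\circ_{t'}\le\lambda^{2|t-t'|}$, Young's inequality gives
\[
|\langle v,(\Psi'-\Psi^\circ)\mathcal Mv\rangle|\le\lambda^{-2m}\Big(\sum_l\lambda^{|l|}\|M_l\|\Big)\langle v,\Psi^\circ v\rangle.
\]
Fix $m$, independently of $k$, so that the coefficient on the right is at most $\epsilon/2$, and set $\psi=\psi'/\psi'_{-1}$. This sequence is nonincreasing, equals $1$ for $t<0$, and is constant for $t\ge k$. Moreover,
\[
\langle v,\Psi\mathcal Mv\rangle\ge\tfrac\epsilon4\langle v,\Psi v\rangle,\qquad\psi_t\le C\lambda^{-2\min(t,k)}.
\]
So (\ref{eq:cayley}) is at least $-\frac4\epsilon\|\Psi^{1/2}\mathcal Nw\|^2$. For $t'\ge k$ we have $\psi_t^{1/2}\le C\lambda^{-k}\lambda^{|t-t'|}$. If $w$ is supported on $t'\ge k$, Young's inequality therefore bounds (\ref{eq:cayley}) below by $-C\lambda^{-2k}\|w\|^2$.

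Let $\theta_t=(1-\psi_t)/(1+\psi_t)$. Take $\Theta_0=\theta_kI$ and $\Theta_r=\diag(\theta_{t-r})_t$ for $r\ge1$. These matrices satisfy (M1)--(M3) for the problem defining $\bar\gamma_k$. For $r\ge1$, the elements of $W_r$ are supported on $t\ge r+k$, so the bound above gives (\ref{eq:lmi-ctrl}) with $\gamma^2=C\lambda^{-2k}$. For $r=0$, (\ref{eq:cayley}) is at least $-\psi_k\|\mathcal Nw\|^2$, which also suffices. Hence $\bar\gamma_k\le C\lambda^{-k}$, and $\limsup\bar\gamma_k^{1/k}\le1/\lambda_*$.

\paragraph{Lower bound.} Let $k$ be large and $\gamma_k<\gamma\le1$. For each $T$, Theorem \ref{thm:ctrl} provides multipliers at level $\gamma$ for a single constraint type. We first show that they are nearly diagonal. Since $Q\succ0$ and $Bu_t+w_t=x_{t+1}-Ax_t$, the finite sections of $\mathcal P$ are uniformly positive definite. As $B$ has full column rank, $\|\mathcal N^\top v\|\ge\|v\|/C$. Let $\Delta=I-\Theta_0$. The cut $r=0$ with $w=-\gamma^{-2}\mathcal N^\top\Delta\zeta$ gives
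\[
\gamma^{-2}\|\mathcal N^\top\Delta\zeta\|^2\le2\langle\Delta\zeta,\mathcal M\zeta\rangle,
\]
so $\|\Delta\|\le C\gamma^2$. The off-diagonal part of $\Theta_r$ is nonnegative and entrywise below that of $\Theta_0$, so it too has norm at most $C\gamma^2$. Fix $r\ge1$ and let $\theta$ be the diagonal part of $\Theta_r$. By (\ref{eq:lmi-ctrl}) and (\ref{eq:cayley}),
\begin{equation}\label{eq:test}
\langle v,\Psi\mathcal Mv\rangle+2\langle v,\Psi\mathcal Nw\rangle\ge-C\gamma^2\left(\|v\|^2+\|w\|^2\right)\qquad\text{for all }v\text{ and all }w\in W_r.
\end{equation}
Here $0\le\psi_t\le1$, and $\psi_t=1$ for $t<r$. We take $T$ large enough to contain the following three families of test vectors.

First, place $v$ and $w$ at a single time $t\ge r+k$. Since $N_0\ne0$, we can choose them, independently of $t$, with $\langle v_t,M_0v_t\rangle+2\langle v_t,N_0w_t\rangle<0$. This gives
\begin{equation}\label{eq:small}
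\psi_t\le C\gamma^2\qquad\text{for }t\ge r+k.
\end{equation}

Second, place $v$ at time $r-1$ and $w$ at time $r-1+l$, where $l>k$. This gives $\|N_{-l}\|\le C\gamma$, where $N_{-l}=B^\top(A^\top)^lP_0$. By controllability $\|A^{k+1}\|\le C\gamma$, so $\liminf\gamma_k^{1/k}\ge\sr(A)$. This completes the proof if $\lambda_*=1/\sr(A)$.

Otherwise take $\lambda_*<\lambda<1/\sr(A)$. The matrix $M+M^*$ has a negative eigenvalue somewhere on $|z|=\lambda$. If it did not, the minimum principle for the harmonic functions $\mathrm{Re}\,e^*M(z)e$ would make it positive definite on $1\le|z|<\lambda$, contradicting $\lambda>\lambda_*$. By (\ref{eq:symbol}), there is a real sequence $v$, supported on some interval $[0,n]$, such that
\[
c_t:=\lambda^{-2t}\langle v_t,(\mathcal Mv)_t\rangle\quad\text{satisfies}\quad\sum_{t=0}^nc_t=-1.
\]
Take $r>n$ and put $p_l=\lambda^{2l}\psi_{r+l}$. Testing (\ref{eq:test}) with $w=0$ and with $v$ shifted by $r+l$ gives
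\[
\sum_{t=0}^nc_t\,p_{l+t}\ge-C\gamma^2\lambda^{2l}.
\]
Sum this over $l=-r,\dots,k$. For each $t$, the sum $\sum_lp_{l+t}$ differs from $\sum_lp_l$ by at most $n$ terms at each end. The terms at the left end are at most $C\lambda^{-2r}$, and those at the right end are at most $C\gamma^2\lambda^{2k}$ by (\ref{eq:small}). Therefore
\[
\lambda^{-2}=p_{-1}\le\sum_{l=-r}^kp_l\le C\lambda^{-2r}+C\gamma^2\lambda^{2k}.
\]
The constants do not depend on $r$. Choosing $r$ large and letting $\gamma\downarrow\gamma_k$ gives $\gamma_k\ge\lambda^{-k}/C$. Letting $\lambda\downarrow\lambda_*$, we conclude that $\liminf\gamma_k^{1/k}\ge1/\lambda_*$. \hfill$\blacksquare$

\end{document}
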